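\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}
\newenvironment{clproof}{\begin{proof}[Proof of the claim]}{\end{proof}}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mD}{\mathcal{D}}
\DeclareMathOperator{\rk}{rk}

\title{The Density of Non-Linear Codes in Designs\\ over Large Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
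\maketitle

\begin{abstract}
Gruica and Ravagnani showed that large non-linear codes with good minimum distance are sparse, by counting codes through at most four given words. We study how far such counting can go. A bound obtained from sets of at most $r$ words holds in every family of codes that forms an $r$-design. Let $\mu\to+\infty$ be the expected number of close pairs in a random code. For fixed $r$, we prove that the largest density of good codes in an $r$-design is asymptotic to $m!/\mu^m$, where $m=\lfloor r/4\rfloor$. This holds for block and subspace codes whose cardinality is below the Gilbert--Varshamov bound by a polylogarithmic factor. For block codes of fixed length $n$ and distance $d$ over fields of growing extension degree, we extend the formula up to the Singleton bound when $r=4$, and when $r=4m$ and $n>5(d-1)$. Over these fields the upper bound of Gruica and Ravagnani is therefore asymptotically attained by $4$-designs, even for MDS codes.
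\end{abstract}

\section{Introduction}

Over a large field, almost all linear codes of given length and dimension are MDS. Gruica and Ravagnani~\cite{GR} showed that this fails without linearity: a uniformly random subset of $\F_q^n$ is unlikely to have minimum distance at least $d$ once its cardinality is much larger than $\sqrt{q^{n-d+1}}$. They proved a similar statement for subspace codes, and the method was later extended to translation-invariant metric spaces~\cite{GHRW}. If $\mu$ denotes the expected number of pairs of codewords at distance less than $d$, their upper bound on the density of good codes is asymptotic to $1/\mu$ in the ranges considered below.

The proof uses only the number of codes through two, three or four given words. It thus applies to every family of codes that is a \emph{$4$-design}, meaning that any four words lie in equally many members of the family. The translates of linear codes form only a $2$-design, and so they escape the conclusion. In this paper we ask whether the bound $1/\mu$ is the best that these counts allow, and what is gained by counting codes through $r$ words.

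\begin{remark}
The true density is exponentially small. Put $t=n-d+1$. A code of distance at least $d$ projects injectively onto $t$ coordinates, so the density of such codes of cardinality $S$ is at most $\exp(-\binom S2(q^{-t}-q^{-n}))$. One might therefore expect that the bound $1/\mu$ is an artifact of the Cauchy--Schwarz inequality. We show that it is not.
\end{remark}

Let $\Delta_r$ be the largest density of good codes in an $r$-design, where repeated members are allowed. For fixed $r$ and $\mu\to+\infty$ we establish the formula
\begin{equation}\label{eq:main}
\Delta_r\sim \frac{m!}{\mu^{m}},\qquad m=\lfloor r/4\rfloor,
\end{equation}
in two settings. The first is any sequence of finite metric spaces whose ball sizes do not depend on the center. Here the probability $p$ that two points are close must tend to $0$, and the cardinality must be at most $p^{-1}(\log p^{-1})^{-17}$ (Theorem~\ref{thm:below}). For block and subspace codes, $p^{-1}$ is asymptotically the Gilbert--Varshamov bound.

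The second setting is the Hamming space, with $n$ and $d\ge2$ fixed and with any cardinality up to the Singleton bound (Theorem~\ref{thm:block}). Here $q=\ell^e$ with $\ell$ prime and $e\to+\infty$, for instance $q=2^e$. We take $r=4m$ and assume that $m=1$ or $n>5(d-1)$. Under these assumptions, the largest proportion of MDS codes in a $4m$-design is asymptotic to
$$m!\,\Bigg(\frac{2}{\binom{n}{d-1}\,q^{\,n-d+1}}\Bigg)^{m}.$$
For $m=1$ this is the bound of \cite[Corollary~4.4]{GR}, including its constant. For $m\geq2$ it improves that bound, and no argument based on the same counts for $4m$ words can do asymptotically better.

The closest earlier work that we know concerns $k$-wise independent bits. Benjamini, Gurel-Gurevich and Peled~\cite{BGP} bounded the probability that all the bits equal~$1$ through linear programming duality and the moment problem. Peled, Yadin and Yehudayoff~\cite{PYY} showed that for $n$ bits with fixed $k$ and fixed marginals the maximum has order $n^{-\lfloor k/2\rfloor}$. We use the same duality. In our problem, however, the bad events overlap, and a design must be exactly uniform on all $r$-sets of words, whatever their geometry. The problem therefore does not reduce to one variable by symmetry. Container methods, which give strong bounds in the family of all codes~\cite{MV}, use more than the design property and are not subject to our lower bounds. The ideas that we borrow are credited where they are used.

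\section{Preliminaries}

Throughout, $V$ is a finite metric space with $N$ points and $d$ is a fixed distance. Two distinct points are \emph{close} if their distance is less than $d$. We assume that every point is close to exactly $b-1\ge1$ others. A subset $\mC\subseteq V$ of cardinality $S$ is \emph{good} if it contains no close pair. We put
$$p=\frac{b-1}{N-1},\qquad \mu=\binom S2p,$$
and we let $Z(\mC)$ be the number of close pairs in $\mC$. Unless stated otherwise, expectations are over a uniformly random $S$-subset, so that $\E Z=\mu$.

\begin{definition}
For $r\le S$, an \emph{$r$-design} is a non-empty multiset of $S$-subsets of $V$ such that every $r$-subset of $V$ lies in the same number of members. We denote by $\Delta_r$ the largest proportion of good members in an $r$-design.
\end{definition}

A function on $S$-subsets has \emph{degree at most $r$} if it is a linear combination of the indicators $\one[T\subseteq\mC]$ with $|T|\le r$. A multiset is an $r$-design exactly when every such function $f$ has average $\E f$ on it. Finding $\Delta_r$ is thus a linear program with rational data, and duality gives the following.

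\begin{proposition}\label{prop:dual}
The number $\Delta_r$ is the minimum of $\E f$ over all functions $f\ge0$ of degree at most $r$ that satisfy $f(\mC)\ge1$ for every good $\mC$.
\end{proposition}

\begin{notation}\label{not:standing}
We consider sequences of spaces and cardinalities with
$$\mu\to+\infty,\qquad Sp=O(1),\qquad S=o(N).$$
These conditions imply $S\to+\infty$ and $p\to0$. Degrees are fixed, and implied constants may depend on them. We write $[j]=\{1,\dots,j\}$ and $(x)_j=x(x-1)\cdots(x-j+1)$, and logarithms are natural. All $L^1$ and $L^2$ norms refer to uniform probability measures. Finally, $W=(Z-\mu)/\sqrt\mu$, the variable $G$ is standard Gaussian, and $H_a$ is the monic Hermite polynomial of degree $a$, so that $\E H_a(G)^2=a!$.
\end{notation}

The constant in \eqref{eq:main} comes from the following classical fact.

\begin{lemma}\label{lem:gauss}
If a polynomial $P\ge0$ on $\R$ has degree at most $2m$ and its coefficient in degree $2m$ is $\alpha$, then $\E P(G)\ge\alpha\, m!$.
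\end{lemma}
\begin{proof}
We may assume $\alpha>0$. Then $P=\alpha|R|^2$ for a monic complex polynomial $R$ of degree $m$. Now expand $R$ in the orthogonal polynomials $H_0,\dots,H_m$.
\end{proof}

\section{Polynomial Tools}

A function $\phi$ on the $j$-subsets of $V$ is \emph{harmonic} if $\sum_{T\supseteq U}\phi(T)=0$ whenever $|U|<j$. Every $f$ of degree at most $r$ can be written as
\begin{equation}\label{eq:harm}
f=\sum_{j=0}^rf_j,\qquad f_j(\mC)=\sum_{T\subseteq\mC,\ |T|=j}\phi_j(T),
\end{equation}
with $\phi_j$ harmonic and $\phi_0=\E f$; see~\cite{Del}. We view $\phi_j$ as a symmetric function on $V^j$ that vanishes on tuples with a repeated entry. For the inner product $\langle\phi,g\rangle=N^{-j}\sum_{y\in V^j}\phi(y)g(y)$, it is orthogonal to every function that omits one of the $j$ variables.

For harmonic $\phi$ and any $A\subseteq V$ we have $\sum_T\phi(T)x^{|T\cap A|}=(x-1)^j\sum_{T\subseteq A}\phi(T)$, as one sees by expanding in powers of $x-1$. Hence, as in~\cite{Bac},
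\begin{equation}\label{eq:bachoc}
\sum_{|T\setminus A|=a}\phi(T)=(-1)^a\binom ja\sum_{T\subseteq A}\phi(T).
\end{equation}

\begin{definition}
For $g:V^j\to\R$ and $J\subseteq[j]$, let
$$\|g\|_J=S^{(j-|J|)/2}\max_{y_J}\|g(y_J,\cdot)\|_2,\qquad \|g\|_*=\max_{J\subseteq[j]}\|g\|_J.$$
Here the variables in $J$ are fixed and the $L^2$ norm is taken in the others.
\end{definition}

In Proposition~\ref{prop:dual} we control only the $L^1$ norm of $f$, and the next lemma shows what this implies for its components. It is an analogue, for subsets of fixed size, of estimates of Bourgain~\cite{Bou} and Rzeszut~\cite{Rze} for $U$-statistics.

\begin{lemma}\label{lem:transfer}
For $f$ as in \eqref{eq:harm} and $g:V^j\to\R$ we have $\binom Sj|\langle\phi_j,g\rangle|=O(\|f\|_1\|g\|_*)$.
\end{lemma}
\begin{proof}
We first show that $\|f_j\|_1=O(\|f\|_1)$. Consider the averaging operator that keeps $s$ random points of $\mC$ and adds $S-s$ random points from outside $\mC$. It is a contraction in $L^1$. By \eqref{eq:bachoc}, it multiplies $f_j$ by
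$$\sum_{a=0}^j(-1)^a\binom ja\frac{(s)_{j-a}}{(S)_{j-a}}\,\frac{(S-s)_a}{(N-S)_a}=(s/S)^j+o(1).$$
For $s=\lfloor iS/(r+1)\rfloor$ with $0\le i\le r$, these numbers converge to an invertible Vandermonde matrix. This gives the assertion.

We may assume that $g$ is symmetric. Let $Y:[S]\times\{\pm1\}\to V$ be a uniformly random injection. For a $j$-subset $I\subseteq[S]$ put
$$\partial_Ig=2^{-j}\sum_{\varepsilon\in\{\pm1\}^I}\Big(\prod_{i\in I}\varepsilon_i\Big)\,g\big((Y(i,\varepsilon_i))_{i\in I}\big).$$
The value of $f_j$ on $\{Y(i,\varepsilon_i)\mid i\in[S]\}$ is a polynomial of degree at most $j$ in $\varepsilon$, whose top coefficients are the $\partial_I\phi_j$. Polynomials of degree at most $j$ on the cube satisfy $\|\cdot\|_2\le e^j\|\cdot\|_1$; see \cite[Theorem~9.22]{OD}. Therefore
\begin{equation}\label{eq:square}
\E\Big(\sum_I(\partial_I\phi_j)^2\Big)^{1/2}=O(\|f\|_1).
\end{equation}
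Let $T=Y(I\times\{1\})$. By symmetry, $\E[\partial_I\phi_j\,\partial_Ig]=\E[\partial_I\phi_j\cdot g(T)]$, and \eqref{eq:bachoc} gives
$$\E[\partial_I\phi_j\mid T]=2^{-j}\phi_j(T)\sum_{a=0}^j\binom ja\binom{N-j}{a}^{-1}.$$
It follows that $|\langle\phi_j,g\rangle|\le2^j\,\E|\partial_I\phi_j\,\partial_Ig|$.

Put $X=\sum_{I'}(\partial_{I'}g)^2$ and condition on the values of $Y$ on $I\times\{\pm1\}$. There are $O(S^{j-i})$ sets $I'$ with $|I'\cap I|=i$, so the conditional mean of $X$ is $O(\|g\|_*^2)$. Thus $X\le K^2$ with conditional probability at least $1/2$, for some $K=O(\|g\|_*)$ that depends neither on $I$ nor on the conditioning. By the Cauchy--Schwarz inequality,
$$\sum_I\E|\partial_I\phi_j\,\partial_Ig|\le2\,\E\Big[\one[X\le K^2]\sum_I|\partial_I\phi_j\,\partial_Ig|\Big]\le2K\,\E\Big(\sum_I(\partial_I\phi_j)^2\Big)^{1/2}.$$
Together with \eqref{eq:square}, this proves the lemma.
\end{proof}

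Define $B(y,z)=\one[y,z\text{ close}]-p\,\one[y\ne z]$. The sum of $B$ over the pairs in $\mC$ is $Z-\mu$. Let $B_j(y_1,\dots,y_j)$ be the sum, over all perfect matchings of $[j]$, of the product of $B(y_l,y_{l'})$ over the matched pairs. Thus $B_0=1$, and $B_j=0$ for odd $j$.

\begin{lemma}\label{lem:diagram}
Fix $j\ge0$ and a real polynomial $R$. For distinct $y_1,\dots,y_j$ we have
$$\E[R(W)\mid y_1,\dots,y_j\in\mC]=\E[R^{(j/2)}(G)]\,\mu^{-j/4}B_j(y)+g(y)+g'(y),$$
where the first term is $0$ for odd $j$, $\|g\|_*=o(1)$, and $g'$ is a sum of functions that each omit a variable. Moreover, $\|B_j\|_*=O(\mu^{j/4})$, and $\|B_j\|_J=o(\mu^{j/4})$ for $J\ne\emptyset$.
\end{lemma}
\begin{proof}
It suffices to treat $R(x)=x^a$. Expand $(Z-\mu)^a$ according to the multigraph $\Gamma$ formed by the $a$ chosen pairs. Its vertices are the \emph{roots} $y_1,\dots,y_j$ and $v$ non-isolated \emph{free} vertices. The contribution of $\Gamma$ is a constant times $(S-j)_v/(N-j)_v$ times the sum of $\prod_{\text{edges}}B$ over the injective placements of the free vertices outside the roots.

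Let $t_\Gamma(y)$ be the average of this product over all placements, injective or not. By M\"obius inversion, the contribution of $\Gamma$ is a constant times $(1+o(1))S^vt_\Gamma$, plus terms $o(S^{v'})t_{\Gamma'}$. Here $\Gamma'$ has $v'<v$ free vertices and arises by identifying free vertices with each other or with roots. The coefficient is $o(S^{v'})$ because $S=o(N)$.

Since $B$ has zero diagonal and zero row sums, $t_\Gamma=0$ if $\Gamma$ has a loop or a free vertex of degree one. Graphs with an isolated root contribute to $g'$. For the other graphs, the quantity $\|\mu^{-a/2}S^vt_\Gamma\|_J^2$ is a product over the components. Consider a component with $e$ edges, $v$ free vertices and $u$ roots, of which $u'$ are outside $J$. We use $|B|\le1$ and $\E_z|B(y,z)|\le2p$ along a spanning forest. If $u\ge1$, the factor of $t_\Gamma$ given by this component is $O(p^v)$ pointwise. Its $L^1$ norm in the $u'$ unfixed roots is $O(p^{v+u'})$ if $u'<u$, and $O(p^{v+u-1})$ if $u'=u$. If $u=0$, the factor is $O(p^{v-1})$. As $Sp=O(1)$, the component contributes
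$$O(\mu^{-e})\ \text{ if }u'<u,\qquad O(\mu^{1-e})\ \text{ if }u'=u\ge1,\qquad O(\mu^{2-e})\ \text{ if }u=0.$$
In the last case $e\ge2$. Hence every contribution is $O(1)$. It is $o(1)$ unless the component is a single edge between two roots outside $J$, or a double edge between two free vertices. This proves the estimates for $B_j$.

It remains to count the graphs made of single edges between roots and double edges between free vertices. For a given perfect matching of the roots, its edges can be chosen among the $a$ factors in $(a)_{j/2}$ ways. The other factors can be paired in $\E G^{a-j/2}$ ways, and each double edge contributes $\frac12S^2\|B\|_2^2\sim\mu$. Since $(a)_{j/2}\,\E G^{a-j/2}=\E R^{(j/2)}(G)$, the lemma follows.
\end{proof}

The case $j=0$ says that the moments of $W$ converge to those of $G$. This gives the easier half of \eqref{eq:main}.

\begin{theorem}\label{thm:upper}
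Under the assumptions of Notation~\ref{not:standing}, for $m=\lfloor r/4\rfloor$ we have $\Delta_r\le(1+o(1))\,m!/\mu^m$.
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:dual} to $f=H_m(W)^2/H_m(-\sqrt\mu)^2$.
\end{proof}

\begin{remark}\label{rem:GR}
The upper bounds in \cite[Corollaries 4.4 and 5.4]{GR} equal $1-\mu^2/\E Z^2$. By Lemma~\ref{lem:diagram}, this is asymptotic to $1/\mu$.
\end{remark}

The next result will provide the exact constant in Section~\ref{sec:block}.

\begin{proposition}\label{prop:top}
If $f\ge0$ has degree at most $4m$, then
$$\binom S{4m}\langle\phi_{4m},B_{4m}\rangle\le\Big(\frac1{m!}+o(1)\Big)\mu^m\,\E f.$$
\end{proposition}
\begin{proof}
Normalize $\E f=1$ and put $\alpha_a=\binom S{2a}\mu^{-a/2}\langle\phi_{2a},B_{2a}\rangle$ for $0\le a\le2m$. These numbers are bounded by Lemmas~\ref{lem:transfer} and~\ref{lem:diagram}. We pass to a subsequence along which they converge, and we let $P=\sum_a(\lim\alpha_a)H_a$. Note that $\E P(G)=1$. For every polynomial $R$, the same two lemmas give
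$$\E[fR(W)]=\sum_{a=0}^{2m}\alpha_a\,\E R^{(a)}(G)+o(1)\longrightarrow\E[R(G)P(G)].$$
The limit is non-negative when $R$ is a square. Polynomials are dense in $L^2$ of the measure $(1+|P(x)|)e^{-x^2/2}dx$, so $P\ge0$ on $\R$. Lemma~\ref{lem:gauss} now gives $\lim\alpha_{2m}\le1/m!$.
\end{proof}

\section{Codes Below the Gilbert--Varshamov Bound}

In this section we prove \eqref{eq:main} for all $r$ and for general spaces. We generate a random code by drawing a short list of candidates for each codeword and then selecting one candidate from each list. Once the lists are fixed, the close pairs fall into small groups, and no single codeword carries information on whether a group is bad. This halves the degree of $f$. The symmetrization steps are those of Minsky and Papert~\cite{MP} and of Razborov~\cite{Raz}.

\begin{theorem}\label{thm:below}
Fix $r\ge1$ and let $m=\lfloor r/4\rfloor$. If $p\to0$, $\mu\to+\infty$ and $S\le p^{-1}(\log p^{-1})^{-17}$, then $\Delta_r\sim m!/\mu^m$.
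\end{theorem}
\begin{proof}
Put $\lambda=\log p^{-1}$ and $L=\lceil\lambda^4\rceil$. Then $L^4Sp\to0$ and $S\le e^\lambda$. Since $p>1/N$, we also have $SL=o(N)$. In particular, Theorem~\ref{thm:upper} applies. Let $f$ be as in Proposition~\ref{prop:dual}. We must bound $\E f$ from below.

Choose a uniformly random injection $Y:[S]\times\mathbb Z_L\to V$ and, independently, a uniformly random $\omega\in\mathbb Z_L^S$. Then $\mC=\{Y(i,\omega_i)\mid i\in[S]\}$ is a uniformly random $S$-subset. We call $(i,c)$ a \emph{cell} of \emph{row} $i$. A \emph{conflict} is a pair of cells in different rows whose images are close. The conflicts define a multigraph on the rows. A conflict is \emph{simple} if it is the only one in its component.

\begin{claim}\label{cl:lists}
With probability $1-o(1)$, there are $(1+o(1))L^2\mu$ simple conflicts, there are at most $\mu$ other conflicts, and each component contains at most $\lambda^3$ conflicts.
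\end{claim}
\begin{clproof}
A given forest on the cells with $a$ edges consists of conflicts with probability at most $(2p)^a$. The expected number of pairs of conflicts that share a row is therefore $O(S^3L^4p^2)=o(\mu)$. The total number of conflicts has mean $L^2\mu$, and two given pairs of cells are both conflicts with probability at most $(1+O(1/N))p^2$. The first two assertions follow from the inequalities of Chebyshev and Markov.

Let $a=\lceil\lambda\rceil$. The expected number of trees on $a$ rows is at most
$$\binom Saa^{a-2}(2L^2p)^{a-1}\le eS(2eL^2Sp)^{a-1}=o(1).$$
The probability that some row is in conflict with $a$ cells of other rows is at most $S(2L^2Sp)^a=o(1)$. Outside these events, a component has at most $\lambda$ rows. It then has at most $\lambda^2$ cells that lie in conflicts, and each of them lies in at most $\lambda$ conflicts.
\end{clproof}

Fix such a $Y$, with $g$ simple conflicts, and order the two cells of each simple conflict. Let $A\subseteq[g]$ index the simple conflicts whose first cell is selected by $\omega$, and define $A'$ in the same way for the second cell. With probability $1-o(1)$, both $u=|A|$ and $u'=|A'|$ are $(1+o(1))L\mu$. We condition on such values of $u$ and $u'$. Then $z=|A\cap A'|$ is hypergeometric, and its mean and variance are asymptotic to $\mu$.

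Next consider a component with at least two conflicts. Call it \emph{bad} if $\omega_i-\omega_{i'}=c-c'$ for one of its conflicts $\{(i,c),(i',c')\}$. This event has probability at most $\lambda^3/L\le\theta$, where $\theta=\max\{\lambda^{-1},\mu^{-1/2}\}$. It is invariant under adding a constant to $\omega$ on the component, so it is independent of each single $\omega_i$. Using auxiliary coins, we enlarge each bad event to have probability exactly $\theta$. We also add independent dummy events of probability $\theta$, until there are $\lceil\mu\rceil$ events in all. The number $w$ of these events that occur is binomial and independent of $z$. If $z=w=0$, then $\mC$ is good.

\begin{claim}\label{cl:degree}
Under the above conditioning, $\E[f\mid z,w]=P(z,w)$ for a polynomial $P$ of total degree at most $\lfloor r/2\rfloor$.
\end{claim}
\begin{clproof}
As a function of $\omega$, $f$ is a sum of products $\prod_{i\in I}\psi_i(\omega_i)$ with $|I|\le r$. Suppose that $r_1$ rows of $I$ belong to simple conflicts, and that $r_2$ belong to larger components. The other rows contribute constant factors.

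Given the indicators of the bad events, a larger component contributes a constant unless it contains two rows of $I$. In that case it contributes an affine function of its indicator. Averaging given $w$ yields a polynomial in $w$ of degree at most $r_2/2$.

Given $A$ and $A'$, the simple conflicts contribute a linear combination of terms $\one[T\subseteq A]\one[T'\subseteq A']$ with $|T|+|T'|\le r_1$. By symmetry, assume $|T'|\le|T|$. The set $A$ is independent of $z$. With $k=|T'\cap A|$ we have
$$\Pr[T'\subseteq A'\mid A,z]=\frac{(z)_k}{(u)_k}\cdot\frac{(u'-z)_{|T'|-k}}{(g-u)_{|T'|-k}},$$
which has degree at most $r_1/2$ in $z$.
\end{clproof}

We have $P(0,0)\ge1$, and $P\ge0$ on the grid $\{0,\dots,\min\{u,u'\}\}\times\{0,\dots,\lceil\mu\rceil\}$. It suffices to prove that
\begin{equation}\label{eq:growth}
P(0,0)\le\Big(\frac1{m!}+o(1)\Big)\mu^m\,\E P(z,w)
\end{equation}
along every sequence of choices of $Y,u,u'$ as above. In doing so, we may pass to subsequences.

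Let $\widetilde P$ be the polynomial $P/\E P(z,w)$, written in the standardized variables of $z$ and $w$. Both variances tend to infinity, so these variables converge in law to independent standard Gaussians $G,G'$; see~\cite{VM} for the hypergeometric law. The standardized grid becomes dense in $\R^2$. Hence, if we divide $\widetilde P$ by its largest absolute coefficient, every limit is a non-zero and non-negative polynomial, and so it has positive Gaussian mean. By Fatou's lemma, the coefficients of $\widetilde P$ are therefore bounded. We may assume $\widetilde P\to P_\infty$, where $P_\infty\ge0$ and $\E P_\infty(G,G')\le1$.

The degree of $\widetilde P$ is at most $2m+1$, so non-negativity forces $\deg P_\infty\le2m$. Let $\alpha$ be the coefficient in $P_\infty$ of the $2m$-th power of the first variable. Applying Lemma~\ref{lem:gauss} for each value of the second variable gives $\alpha\le1/m!$.

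The point $z=w=0$ has standardized coordinates $\xi=\sqrt\mu\,(-1+o(1),o(1))$. Fix $K>0$. Since $L\to+\infty$ and $\theta\to0$, the point $-K\xi$ is at distance $o(1)$ from the standardized grid. The gradient of $\widetilde P$ is $O(\mu^m)$ there, so $\widetilde P(-K\xi)\ge-o(\mu^m)$. Therefore
$$\widetilde P(\xi)\le\widetilde P(\xi)+K^{-2m-1}\widetilde P(-K\xi)+o(\mu^m)=(1+K^{-1})\,\alpha\mu^m+o(\mu^m),$$
because the terms of degree $2m+1$ cancel. As $K$ is arbitrary, \eqref{eq:growth} follows.
\end{proof}

\section{Block Codes up to the Singleton Bound}\label{sec:block}

Near the Singleton bound, the conflicts between the lists no longer split into small groups. We use instead a random MDS code whose correlations can be estimated.

\begin{notation}
In this section $V=\F_q^n$ carries the Hamming metric, and $2\le d\le n$ are fixed. The field size is $q=\ell^e$, where $e\to+\infty$ and the prime $\ell$ may vary. We put $t=n-d+1$ and $M=q^t$, so that $p\sim\binom nt/M$.
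\end{notation}

A \emph{pattern} on a finite set $U$ is an $n$-tuple $\pi=(\pi_1,\dots,\pi_n)$ of partitions of $U$. A tuple of words $(y_l)_{l\in U}$ \emph{satisfies} $\pi$ if, for every $c$, its $c$-th coordinate is constant on the classes of $\pi_c$. The \emph{pattern of} the tuple is the coarsest pattern that it satisfies. For a partition $\tau$ of $U$, let $|\tau|$ be its number of classes, and let $\vee$ denote the finest common coarsening. Put
\begin{gather*}
\rk\pi=\sum_c(|U|-|\pi_c|),\qquad \rk(\pi/\tau)=\sum_c(|\tau|-|\pi_c\vee\tau|),\\
\kappa_\tau(\pi)=\rk\pi-\rk(\pi/\tau)-t(|U|-|\tau|).
\end{gather*}
Deleting from $U$ a singleton class of $\tau$ lowers the two ranks by the same amount, so it does not change $\kappa_\tau(\pi)$. For $J\subseteq U$ we have
\begin{equation}\label{eq:relrank}
\rk\pi-\rk\pi|_J=\sum_c\big(|U\setminus J|-\#\{\text{classes of $\pi_c$ disjoint from $J$}\}\big).
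\end{equation}
We call $\pi$ \emph{admissible} if its restriction to any two elements has rank at most $t-1$, and its restriction to any three elements has rank at most $2t-1$.

Given a random code $\mD$ of cardinality $M$, define $\rho_j:V^j\to\R$ by
$$\rho_j(y)=\frac{N^j}{(M)_j}\Pr[y_1,\dots,y_j\text{ are distinct words of }\mD].$$
This is the density of a random $j$-tuple of distinct codewords. Averaging $\rho_j$ over one variable gives $\rho_{j-1}$.

We construct $\mD$ by iterating a standard product construction, in the spirit of~\cite{Phe}, with independent random choices. The base codes are higher-order MDS codes as in~\cite{Roth,ST}. We include the short proof of their existence.

\begin{lemma}\label{lem:code}
For large $q$ there is a random MDS code $\mD\subseteq\F_q^n$ of cardinality $M$ with the following property. For each fixed $j$, the value $\rho_j(y)$ depends only on the pattern $\pi$ of $y$, vanishes unless $\pi$ is admissible, and is at most $q^{o(1)}\max_\tau q^{\kappa_\tau(\pi)}$.
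\end{lemma}
\begin{proof}
A uniformly random $t\times n$ matrix over $\F_s$ generates an MDS code with probability $1-O(1/s)$. In an MDS code, three distinct collinear codewords have a pattern of rank at most $2(t-1)$. Up to translation and scaling, there are $O(s^{2t-1})$ non-collinear triples of messages, and each satisfies a given pattern $\pi$ with probability $s^{-\rk\pi}$. A union bound shows that, for every prime power $s\ge s_0(n)$, there is a linear $[n,t]$ code over $\F_s$ in which all tuples of distinct words have admissible patterns.

Since $e\to+\infty$, we can write $q=s_1\cdots s_h$, where each $s_a$ is a power of $\ell$ and $s_0\le s_a\le q^{o(1)}$ uniformly in $a$. Let $\mD_a$ be a code as above over $\F_{s_a}$. Identify the alphabet with $\prod_a\F_{s_a}$ as a set, so that a word is a sequence $(u_1,\dots,u_h)$ with $u_a\in\F_{s_a}^n$. For every $a$ and every prefix, choose a uniformly random $x(u_1,\dots,u_{a-1})\in\F_{s_a}^n$, all independently. Take the $M$ words with
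$$u_a\in\mD_a+x(u_1,\dots,u_{a-1})\quad\text{for all }a\in[h].$$
To obtain $\mD$, apply an independent uniformly random permutation of the alphabet in each coordinate. This preserves patterns and makes $\rho_j(y)$ depend only on the pattern of $y$. We argue with the words before this last step.

Given two or three distinct codewords, consider the first level $a$ at which they are not all equal. At this level they lie in one coset of $\mD_a$. Hence two codewords agree in at most $t-1$ coordinates, and $\mD$ is MDS. Three codewords have rank at most $2t-1$ if they are distinct at level $a$, and at most $2(t-1)$ if two of them coincide there. So only admissible patterns occur.

We now bound the expected number of $j$-tuples of distinct codewords that satisfy $\pi$. Let $\tau_a$ be the partition of $[j]$ by equality of the prefixes of length $a$. There are $O(h^j)=q^{o(1)}$ possible chains $\tau_0,\dots,\tau_h$. Suppose $\tau_{a-1}=\tau_a=\tau$. Then there are $s_a^{n|\tau|-\rk(\pi/\tau)}$ choices at level $a$, and each lies in the $|\tau|$ independent cosets with probability $s_a^{(t-n)|\tau|}$. There are fewer than $j$ other levels, and each contributes at most $s_a^{nj}=q^{o(1)}$. The expected number is thus at most $q^{o(1)}\max_\tau q^{t|\tau|-\rk(\pi/\tau)}$. Since $(1+o(1))N^jq^{-\rk\pi}$ tuples of words have pattern $\pi$, the bound on $\rho_j$ follows.
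\end{proof}

The restriction on the parameters in our main theorem enters only through the next lemma. Note that $n>5(d-1)$ is equivalent to $4n<5t$.

\begin{lemma}\label{lem:pattern}
Let $\sigma$ be an admissible pattern on $U\neq\emptyset$, and suppose that $|U|\le4$ or $4n<5t$. Let $J\subseteq U$, and let $\tau$ be a partition of $U$ whose singleton classes all lie in $J$. Then
$$2\kappa_\tau(\sigma)-(\rk\sigma-\rk\sigma|_J)\le\frac t2\big(|J|-|U\setminus J|\big)-\frac12.$$
\end{lemma}
\begin{proof}
By \eqref{eq:relrank}, deleting a singleton class of $\tau$ does not decrease the left-hand side, while it lowers the right-hand side by $t/2\ge1/2$. We may therefore assume that $\tau$ has no singleton class. Put $\eta=\rk\sigma-2\rk(\sigma/\tau)$. All quantities are multiples of $1/2$, so the statement is equivalent to
\begin{equation}\label{eq:goal}
\eta+\rk\sigma|_J<t\sum_{T\in\tau}\Big(\frac32|T|-2+|T\cap J|\Big).
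\end{equation}

We claim that deleting a class $T\in\tau$ of size two lowers $\eta$ by at most $t-1$. Fix a coordinate $c$. If $\sigma_c$ joins an element of $T$ to an element outside $T$, then the deletion lowers $|U|-|\sigma_c|$ by at most $2$, and it lowers $|\tau|-|\sigma_c\vee\tau|$ by at least $1$. Otherwise the second quantity is unchanged, and the first drops by $1$ if $T$ is a class of $\sigma_c$ and by $0$ if not. By admissibility, $T$ is a class of $\sigma_c$ for at most $t-1$ coordinates. This proves the claim.

Suppose $|U|\le4$. In each coordinate, the ranks of the four triples in a $4$-set add up to at least twice the rank of the $4$-set. An admissible pattern on four elements thus has rank at most $4t-2$. In particular, $\rk\sigma|_J\le t|J|$. If all classes of $\tau$ have size two, then $\eta\le(t-1)|\tau|$. Otherwise $\tau$ is a single class of size three or four, and $\eta=\rk\sigma$ is at most $2t-1$ or $4t-2$, respectively. In each case \eqref{eq:goal} holds.

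Suppose $4n<5t$. A class of size two that is disjoint from $J$ contributes $t$ to the right-hand side of \eqref{eq:goal}, so by the claim we may delete all such classes. From the definitions,
$$\rk\sigma-\rk(\sigma/\tau)\le n\sum_{T\in\tau}(|T|-1),\qquad \rk\sigma|_J-\rk(\sigma/\tau)\le n\sum_{T\in\tau}\max\{|T\cap J|-1,0\}.$$
The second inequality follows by applying the first on $J$ and using $\rk(\sigma|_J/\tau|_J)\le\rk(\sigma/\tau)$. It remains to add the two inequalities and compare class by class. With $k=|T|$ and $i=|T\cap J|$, we have $\frac54(k-1)\le\frac32k-2$ for $i=0$ and $k\ge3$, and $\frac54(k+i-2)\le\frac32k-2+i$ for $1\le i\le k$.
\end{proof}

Let $D$ be the operator on functions on $V$ that subtracts the mean. Let $\Pi$ be the orthogonal projection onto the span of the mean-zero functions that depend on at most $t$ coordinates. Its kernel function is
$$\Pi(y,z)=\sum_{I\subseteq[n],\ 1\le|I|\le t}\ \prod_{c\in I}\big(q\,\one[y_c=z_c]-1\big).$$
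For a function on $V^j$, a subscript lists the variables on which such an operator acts. Put $g_j=D_{[j]}\rho_j$. The next proposition shows that $B_{4m}$ is the only significant part of these functions.

\begin{proposition}\label{prop:kernel}
Let $m\ge1$, and suppose that $m=1$ or $4n<5t$. If $Mq^{-o(1)}\le S\le M$, then
$$\|g_j\|_*=o(\mu^m)\ \text{ for }j<4m,\qquad \|g_{4m}-B_{4m}\|_*=o(\mu^m).$$
\end{proposition}
\begin{proof}
Let $j\le4m$ and let $J,K\subseteq[j]$ be disjoint. We first estimate the part of $\rho_j$ that is not controlled by the MDS property.

\begin{claim}\label{cl:high}
We have $\max_{y_J}\|(D-\Pi)_K\,\rho_j(y_J,\cdot)\|_2^2\le M^{(|J|-|K|)/2}q^{o(1)}$. Unless $J=K=\emptyset$, the bound holds with an additional factor $q^{-1/2}$.
\end{claim}
\begin{clproof}
By M\"obius inversion, $\rho_j=\sum_\pi c_\pi\one_\pi$, where $\one_\pi$ is the indicator of satisfying $\pi$. The sum has a bounded number of terms. By Lemma~\ref{lem:code}, $|c_\pi|\le q^{\kappa_\tau(\sigma)+o(1)}$ for some $\tau$ and some admissible $\sigma$ that refines $\pi$. The operator $(D-\Pi)_l$ annihilates $\one_\pi$ unless $l$ lies in a non-singleton class of $\pi_c$ for at least $t+1$ coordinates $c$. So we may assume that this holds for all $l\in K$. The squared norm of the term is then at most
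$$q^{2\kappa_\tau(\sigma)-(\rk\pi-\rk\pi|_J)+o(1)}.$$
Let $F$ consist of the singletons of $\tau$ outside $J$, and let $U=[j]\setminus F$. By \eqref{eq:relrank},
$$\rk\pi-\rk\pi|_U\ge\frac{t+1}2|F\cap K|,\qquad \rk\pi|_U-\rk\pi|_J\ge\rk\sigma|_U-\rk\sigma|_J.$$
Also $\kappa_\tau(\sigma)=\kappa_{\tau|_U}(\sigma|_U)$. By Lemma~\ref{lem:pattern}, the exponent is at most
$$\frac t2\big(|J|-|U\setminus J|\big)-\frac12\one[U\ne\emptyset]-\frac{t+1}2|F\cap K|+o(1).$$
The claim follows because $|K|\le|U\setminus J|+|F\cap K|$.
\end{clproof}

An MDS code projects bijectively onto any $t$ coordinates, so $\sum_{z\in\mD}\Pi(y,z)=0$ for all $y$. Put $\chi=-\Pi(\cdot,\cdot)/M$. Moving the terms $z=y_{l'}$ to the other side gives
\begin{equation}\label{eq:rec}
\Pi_l\rho_j(y)=\frac{M}{M-j+1}\sum_{l'\ne l}\chi(y_l,y_{l'})\,\rho_{j-1}(y_{[j]\setminus\{l\}}).
\end{equation}
Note that $\E_z\chi(y,z)^2=O(1/M)$ for every $y$. We will also use that
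\begin{equation}\label{eq:split}
\|D_K\psi\|_2\le\|(D-\Pi)_K\psi\|_2+\sum_{l\in K}\|\Pi_lD_K\psi\|_2
\end{equation}
for every function $\psi$. We show by induction on $j$ that
\begin{equation}\label{eq:ind}
\max_{y_J}\|D_K\rho_j(y_J,\cdot)\|_2^2\le M^{(|J|-|K|)/2}q^{o(1)},
\end{equation}
with an additional factor $q^{-1/2}$ if $J\ne\emptyset$. The case $j=0$ is trivial. For $j\geq1$ apply \eqref{eq:split}. The first term is bounded by Claim~\ref{cl:high}. In the other terms we substitute \eqref{eq:rec}, drop the contraction $D_{l'}$ if it occurs, and average over $y_l$. The summand indexed by $l'$ then has squared norm at most $O(1/M)$ times the left-hand side of \eqref{eq:ind} for $\rho_{j-1}$, $J$ and $K\setminus\{l,l'\}$. This proves \eqref{eq:ind}.

Take $K=[j]\setminus J$. Applying $D_J$ increases the maximum over $y_J$ by at most a constant factor. Hence $\|g_j\|_J^2\le M^{j/2}q^{o(1)}$, with an additional factor $q^{-1/2}$ if $J\neq\emptyset$. Since $\mu=Mq^{o(1)}$, this proves the first assertion. Together with the last statement of Lemma~\ref{lem:diagram}, it also gives $\|g_{4m}-B_{4m}\|_J=o(\mu^m)$ for $J\ne\emptyset$.

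It remains to treat $J=\emptyset$. Define $\chi_j$ from $\chi$ in the way that $B_j$ is defined from $B$. We show by induction that
\begin{equation}\label{eq:matching}
\|g_j-\chi_j\|_2^2\le M^{-j/2}q^{-1/2+o(1)}.
\end{equation}
The left-hand side vanishes for $j\le1$. For $j\ge2$, apply \eqref{eq:split} to $g_j-\chi_j$ with $K=[j]$, noting that $\Pi_l\chi_j=\chi_j$ for all $l$. The first term is bounded by Claim~\ref{cl:high}. Centering $\rho_{j-1}$ in all variables except $y_{l'}$ gives $g_{j-2}+g_{j-1}$, so \eqref{eq:rec} yields
$$\Pi_lg_j=\frac M{M-j+1}\sum_{l'\neq l}\Big(\chi(y_l,y_{l'})\,g_{j-2}(y_{[j]\setminus\{l,l'\}})+D_{l'}\big[\chi(y_l,y_{l'})\,g_{j-1}(y_{[j]\setminus\{l\}})\big]\Big).$$
By induction, the first summands add up to $\chi_j$ within the error allowed in \eqref{eq:matching}. By \eqref{eq:ind}, the second summands have squared norm at most $M^{-(j+1)/2}q^{o(1)}$. This proves \eqref{eq:matching}.

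Finally, expand the product in $\Pi(y,z)$. Up to an error of squared $L^2$ norm $O(1/(qM))$, both $-\chi(y,z)$ and $B(y,z)$ equal $\sum_{|I|=t}\one[y_I=z_I]$. A perfect matching of $[4m]$ has an even number of edges, so $\|\chi_{4m}-B_{4m}\|_2^2=O(M^{-2m}/q)$. Thus $\|g_{4m}-B_{4m}\|_\emptyset\le M^mq^{-1/4+o(1)}=o(\mu^m)$.
\end{proof}

We can now prove the main result of this section.

\begin{theorem}\label{thm:block}
Fix $2\le d\le n$ and $m\ge1$, and suppose that $m=1$ or $n>5(d-1)$. Let $q=\ell^e$ with $\ell$ prime and $e\to+\infty$. If $\sqrt{q^{n-d+1}}=o(S)$ and $S\le q^{n-d+1}$, then in the Hamming space $\F_q^n$ we have
$$\Delta_{4m}\sim\frac{m!}{\mu^m}\sim m!\,\Bigg(\frac{2\,q^{n-d+1}}{\binom n{d-1}S^2}\Bigg)^m.$$
\end{theorem}
\begin{proof}
The assumptions of Notation~\ref{not:standing} hold, so Theorem~\ref{thm:upper} gives the upper bound. By Theorem~\ref{thm:below} and a passage to subsequences, we may assume $S\ge Mq^{-o(1)}$. Let $f$ be as in Proposition~\ref{prop:dual}, and let $\mC'$ be a uniformly random $S$-subset of the random code $\mD$. Then $\mC'$ is always good. Since $\rho_j-g_j$ is a sum of functions that omit a variable, we obtain
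$$1\le\E f(\mC')=\sum_{j=0}^{4m}\binom Sj\langle\phi_j,g_j\rangle=\binom S{4m}\langle\phi_{4m},B_{4m}\rangle+o(\mu^m)\,\E f,$$
where the last step uses Lemma~\ref{lem:transfer} and Proposition~\ref{prop:kernel}. By Proposition~\ref{prop:top}, the right-hand side is at most $(1/m!+o(1))\mu^m\,\E f$. This gives the lower bound.
\end{proof}

Combining the case $m=1$ with Remark~\ref{rem:GR}, we obtain the following.

\begin{corollary}
Fix $2\le d\le n$, and let $q$ and $S$ be as in Theorem~\ref{thm:block}. There are $4$-designs in which the density of codes of minimum distance at least $d$ is asymptotic to the upper bound of \cite[Corollary~4.4]{GR}. In particular, there are $4$-designs of codes of cardinality $q^{n-d+1}$ in which the proportion of MDS codes is $(2+o(1))\binom n{d-1}^{-1}q^{-(n-d+1)}$, and no $4$-designs have an asymptotically larger proportion.
\end{corollary}

\section{Subspace Codes and Partial Spreads}

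Fix $2\le d\le k\le n-k$, and let $V$ be the set of $k$-dimensional subspaces of $\F_q^n$ with the injection distance $k-\dim(X\cap Y)$. Here $q\to+\infty$ runs through all prime powers. By \cite[Section~5]{GR} we have $p\sim\gamma^{-2}$, where
$$\gamma=\sqrt{q^{k(n-k)-(d-1)(n-d+1)}}.$$
Theorem~\ref{thm:below} therefore specializes as follows.

\begin{corollary}
Fix $r\ge1$ and let $m=\lfloor r/4\rfloor$. If $\gamma=o(S)$ and $S\le\gamma^2/(\log q)^{18}$, then
$$\Delta_r\sim m!\,\big(2\gamma^2/S^2\big)^m.$$
In this range, the upper bound of \cite[Corollary~5.4]{GR} is asymptotically attained by $7$-designs.
\end{corollary}

For $d=k$, the good subsets are the partial spreads and $\gamma^2=q^{n-2k+1}$. In the above range of cardinalities there are thus $3$-designs in which almost all members are partial spreads, whereas partial spreads are sparse in every $4$-design.

\section{Discussion and Future Work}

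In the ranges covered by Theorems~\ref{thm:below} and~\ref{thm:block}, the numbers of codes through at most $r$ words yield the density bound $m!/\mu^m$ and nothing asymptotically smaller. The answer depends on the metric space only through $\mu$. This bears on the question in~\cite{GR} of which structural invariants govern a random code: for arguments of this type, and in these ranges, the ball size is the only invariant that matters.

Several cases near the Singleton bound remain open. There we have not treated prime fields, strengths not divisible by four, or strengths at least eight when $n\le5(d-1)$. The last restriction comes from dense configurations of boundedly many codewords, which linear base codes cannot avoid at low rates. It would be interesting to know whether non-linear base codes can remove it. For subspace codes we do not know whether \eqref{eq:main} persists beyond the Gilbert--Varshamov bound, and in particular whether it holds for spreads.

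\end{document}
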